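# Permanents of Block Rectangular Matrices: A Short Proof for Binary Response Data, and Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation counting is an importance sampling method for binary response data whose weights are permanents of $(0,1)$-matrices. Its main theorem (Christensen, 2024) states that the permanent of every complete block rectangular matrix can be computed in polynomial time. Here we give a short proof, by a single recurrence with $O(n^2)$ steps, under the extra assumption that the ones in each row form an initial or a final segment. Every matrix arising from binary responses satisfies this assumption. We do not prove the unrestricted statement, and we show that it holds only if every function in #P is computable in polynomial time, which would imply P = NP. This obstruction also follows from a recent theorem of Liu and Meng (2026). We derive it by a short, self-contained reduction from the general $(0,1)$-permanent.

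**MSC2020 subject classifications:** Primary 15A15; secondary 68Q17, 62N01.

**Keywords:** permanents, binary response data, permutation counting, block rectangular matrices, #P-hardness.

## 1 Introduction

In bioassay, sensitivity testing and current status studies, each observation reveals only on which side of a threshold a latent variable lies. Christensen (2024) showed that exchangeable Bayesian models for such data can be fitted by weighting each prior sample by the number of its permutations that agree with the observations. This number is a permanent, and permanents of general $(0,1)$-matrices are #P-hard to compute (Valiant, 1979). The method therefore rests on Theorem 3.1 of that paper, which makes the following assertion.

> **(C)** The permanent of an $m\times n$ complete block rectangular matrix can be computed in time polynomial in $n$.

The original algorithm shrinks the matrix by a sequence of moves that remove rows and merge blocks. It then undoes the moves, using recurrence relations to update a two-index array of subpermanents. We take this description from Christensen and Moen (2023, Section 4), and have not consulted the supplement that contains the original proof.

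Closely related matrices have been studied under another name. A $(0,1)$-matrix is *monotone* if the ones in each row form an interval and both ends of the interval are nondecreasing from row to row (Diaconis et al., 2001). When all intervals begin in the first column, the permanent is given by a classical product formula (Goldman et al., 1975). Dyer et al. (2017) left the complexity of the general monotone case open, and Liu and Meng (2026) recently proved it #P-complete. Since square monotone matrices with nonzero permanent are complete block rectangular, their result is in conflict with (C) unless #P collapses to polynomial time.

This paper separates the part of (C) that permutation counting needs from the part that is out of reach. Call a matrix *anchored* if the ones in each row form an initial or a final segment. We prove (C) for anchored matrices, with $O(n^2)$ arithmetic operations (Theorem 3.1). These include all matrices arising from binary responses. **This is less than (C) as published.** However, we also prove that the full statement is equivalent to $\mathrm{FP}=\#\mathrm P$, that is, to polynomial-time computability of every function in #P (Theorem 4.1).

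The idea behind the algorithm is to decide first which columns go to the rows that start on the left. The count then splits into two instances of the product formula, and one counter suffices to sum over the decisions. Recording only such counts is familiar from algorithms for graphs of bounded clique-width (Makowsky et al., 2006; Curticapean and Marx, 2016), which would also give a polynomial bound here, through much more general machinery. Loots (2026, Proposition 2.1) has a one-counter recursion for a different quantity, the number of orderings consistent with censored data.

The hardness result is in substance due to Liu and Meng, and only our proof of it is new. They encode bits in the states of transfer matrices, construct a projection that makes gates composable, and simulate a circuit counting independent sets. We reduce directly from the permanent, with no encoding or projection. Like them, we use normalised all-ones blocks whose size is interpolated to $-1$. We also use the known interpretation of rook placements by multiplication and differentiation operators (see Varvak, 2005).

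Section 2 gives the definitions, Section 3 the algorithm and Section 4 the hardness proof. Section 5 concludes with a short discussion.

## 2 Block rectangular matrices

For $m\le n$, the *permanent* of an $m\times n$ matrix $A=(a_{ij})$ is
$$\operatorname{perm}(A)=\sum_{\tau}\prod_{i=1}^m a_{i,\tau(i)},$$
where $\tau$ runs over the injections from $\{1,\dots,m\}$ to $\{1,\dots,n\}$. We write $|\alpha|$ for the sum of the entries of a vector $\alpha$.

**Definition 2.1** (Christensen, 2024). Let $k,m\le n$, and let $\alpha\in\mathbb Z_{>0}^k$ and $\beta,\gamma\in\mathbb Z_{\ge0}^{k-1}$ satisfy
$$|\alpha|=n,\qquad |\beta|\le m,\qquad|\gamma|\le m,\tag{2.1}$$
$$\sum_{r\le s}\beta_r\le\sum_{r\le s}\alpha_r,\qquad \sum_{r\ge s}\gamma_r\le\sum_{r>s}\alpha_r\qquad(1\le s<k).\tag{2.2}$$
Divide $n$ columns into consecutive blocks of widths $\alpha_1,\dots,\alpha_k$. The associated *block rectangular* matrix is the $m\times n$ $(0,1)$-matrix whose columns in block $s$ have ones in exactly those rows $i$ with
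$$\sum_{r<s}\beta_r<i\le m-\sum_{r\ge s}\gamma_r.\tag{2.3}$$
It is *complete* if none of its rows is zero.

**Definition 2.2.** A row of the form $(1,\dots,1,0,\dots,0)$ is a *left row*, and one of the form $(0,\dots,0,1,\dots,1)$ is a *right row*. A constant row may be assigned either type. A matrix is *anchored* if each of its rows is a left row or a right row.

**Proposition 2.1.** *A complete block rectangular matrix is anchored if and only if $|\beta|+|\gamma|\le m$.*

*Proof.* Both bounds in (2.3) are nondecreasing in $s$, so the ones in each row form an interval. Row $i$ meets the first block exactly when $i\le m-|\gamma|$, and the last block exactly when $i>|\beta|$. Every row does one or the other if and only if $|\beta|\le m-|\gamma|$. □

**Example.** Binary responses specify sets $\mathcal B_1,\dots,\mathcal B_n$, each of the form $[0,t_i]$ or $(t_i,\infty)$. The *permutation number* of a sample $x\in[0,\infty)^n$ is the number of permutations $\sigma$ with $x_{\sigma(i)}\in\mathcal B_i$ for all $i$. It does not depend on the order of the $x_j$, so assume that $x_1\le\dots\le x_n$. By definition, it equals the permanent of the *matching matrix*, which has $a_{ij}=1$ if $x_j\in\mathcal B_i$ and $a_{ij}=0$ otherwise. A set $[0,t_i]$ gives a left row and a set $(t_i,\infty)$ gives a right row. Hence every matching matrix is anchored.

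## 3 Permutation numbers

**Theorem 3.1.** *Let $A$ be an $m\times n$ anchored matrix with $m\le n$. Then $\operatorname{perm}(A)$ can be computed with $O(n^2)$ arithmetic operations on integers of $O(n\log n)$ bits. In particular, this holds for all matching matrices, and for all complete block rectangular matrices with $|\beta|+|\gamma|\le m$.*

*Proof.* Appending $n-m$ rows of ones multiplies the permanent by $(n-m)!$, so we may assume that $m=n$. Let $p$ be the number of left rows. Let $L_j$ and $R_j$ be the numbers of left and right rows with a one in column $j$.

Fix the set $S$ of $p$ columns to be matched to left rows, and put $r_j=|S\cap\{1,\dots,j\}|$. Match the columns of $S$ from right to left. On reaching column $j$ we have used $p-r_j$ left rows. Each of them has a one further to the right, and hence also in column $j$. The number of choices is therefore
$$L_j-(p-r_j)\qquad(j\in S),$$
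whatever the earlier choices were. Matching the other columns to the right rows, from left to right, gives in the same way
$$R_j-(j-1-r_j)\qquad(j\notin S)$$
choices. So $S$ contributes the product of these $n$ factors. This remains true if the procedure gets stuck, since one factor is then zero.

Let $f(j,r)$ be the sum, over the $r$-element subsets $S$ of $\{1,\dots,j\}$, of the product of the first $j$ factors. Then $\operatorname{perm}(A)=f(n,p)$. Separating the cases $j\in S$ and $j\notin S$ gives
$$\boxed{\,f(j,r)=(L_j-p+r)\,f(j-1,r-1)+(R_j-j+1+r)\,f(j-1,r)\,}\tag{3.1}$$
for $1\le j\le n$ and $0\le r\le p$, with $f(0,0)=1$ and $f(j,r)=0$ if $r<0$ or $r>j$. There are $O(n^2)$ values to compute. Each factor is at most $n$ in absolute value, so $|f(j,r)|\le(2n)^n$. □

**Example.** Christensen (2024, Figure 4) considers left-censoring thresholds $2,3,3,4$, right-censoring thresholds $1,2,3$ and the sample $x=(0.5,1.5,1.5,1.5,2.5,3.5,4.5)$. Here $p=4$, and (3.1) gives the following values, with blanks denoting zeros.

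| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $L_j$ | 4 | 4 | 4 | 4 | 3 | 1 | 0 |
| $R_j$ | 0 | 1 | 1 | 1 | 2 | 3 | 3 |
| $f(j,1)$ | 1 | 1 | | | | | |
| $f(j,2)$ | | 2 | 4 | | | | |
| $f(j,3)$ | | | 6 | 18 | 18 | 18 | |
| $f(j,4)$ | | | | 24 | 102 | 222 | 222 |

The permutation number is $222$.

With more counters, the argument handles every complete block rectangular matrix, although not in polynomial time in general. Call a set of rows a *fan* if their ones form nonempty intervals with a common first column or a common last column. A similar grouping appears in Loots (2026, Proposition 4.2).

**Proposition 3.1.** *Suppose that the rows of an $m\times n$ $(0,1)$-matrix $A$, with $m\le n$, are given with a partition into fans, and that no column has ones in more than $q$ fans. Then $\operatorname{perm}(A)$ can be computed in time $n^{O(q)}$.*

*Proof.* Make $A$ square as before, with the new rows forming one more fan, and fix which fan receives each column. Within the interval of columns that it meets, a fan consists only of left rows or only of right rows. Its contribution is therefore a product as above. The factor for column $j$ depends only on $j$, the fan, and the number of columns up to $j$ that the fan has received.

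Now sum over the assignments column by column. A fan not yet reached has received no columns, and a fan already passed must have received as many columns as it has rows. We thus need counters only for the at most $q+1$ fans meeting the current column. This leaves at most $(n+1)^{q+1}$ states per column, each with at most $q+1$ successors. □

For a complete block rectangular matrix, grouping the rows by their first column gives $q\le k$. If the matrix is anchored, we can take $q=2$.

## 4 Hardness in the general case

We now show that (C) needs some restriction. The only external result used is the theorem of Valiant (1979) that computing the permanent of a square $(0,1)$-matrix is #P-hard under polynomial-time Turing reductions. Throughout this section, *the oracle* returns the permanent of any square complete block rectangular matrix.

### 4.1 Programs

A *program* is a sequence of instructions acting on a polynomial $F$ in a list of variables $z_1,\dots,z_N$. There are four instructions, the last three of which require $N\ge1$.

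- **Open:** append a new variable to the list.
- **Row:** multiply $F$ by $z_N$.
- **Column:** apply $D=\partial/\partial z_1+\dots+\partial/\partial z_N$ to $F$.
- **Close:** set $z_1=0$, remove it from the list and renumber the rest.

A program starts with $N=0$ and $F=1$, and ends with $N=0$. Its *output* is the final value of $F$. We consider only programs with equally many Row and Column instructions.

**Lemma 4.1.** *Given the oracle, the output of a program can be computed in time polynomial in its length.*

*Proof.* Suppose that there are $n$ Rows and $n$ Columns. Let $l_i$ be the number of Columns executed before the $i$th Row, and $h_i$ the number executed before the variable used by that Row is closed. Define $a_{ij}=1$ if $l_i<j\le h_i$, and $a_{ij}=0$ otherwise.

Each Row introduces one factor. By the product rule, each Column removes one of the factors present, in all possible ways. Each Close annihilates the terms in which the closed variable survives. Hence the output is $\operatorname{perm}(A)$.

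Variables are closed in the order in which they were opened, so both $l_i$ and $h_i$ are nondecreasing. If $h_i<i$ for some $i$, the first $i$ rows have their ones in fewer than $i$ columns. If $l_i\ge i$, the last $n-i+1$ rows have their ones in at most $n-i$ columns. In either case the output is $0$.

Otherwise $l_i<i\le h_i$ for all $i$, so $l_1=0$ and $h_n=n$. Take $m=k=n$, $\alpha=(1,\dots,1)$, $\beta_r=l_{r+1}-l_r$ and $\gamma_r=h_{r+1}-h_r$. Then (2.1) holds, (2.2) reads $l_{s+1}\le s\le h_s$, and (2.3) reads $l_s<i\le h_s$. Thus $A^{\top}$ is block rectangular. It is complete because its diagonal consists of ones, so the oracle returns its permanent. □

We next add one more instruction. Every $F$ is uniquely a sum $\sum_b z_N^bG_b$, where each $G_b$ is a polynomial in the differences $z_i-z_N$. For $t\in\mathbb C$, define
$$Q_tF=\sum_b\frac{(t+1)(t+2)\cdots(t+b)}{b!}\,z_N^bG_b.$$
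Since $Dz_N=1$ and $DG_b=0$, we have
$$Q_tF=\frac1{t!}D^t\big(z_N^tF\big)\qquad\text{for }t=0,1,2,\dots\tag{4.1}$$

**Lemma 4.2.** *Fix algebraic numbers $\theta_1,\dots,\theta_c$. Lemma 4.1 remains true for programs that may also use the instructions $Q_{\theta_1},\dots,Q_{\theta_c}$.*

*Proof.* Let the program have length $K$, and replace the $\theta_i$ by indeterminates $T_i$. The degree of $F$ in the $z$-variables never exceeds $K$, so each $Q$ raises the degree in the $T_i$ by at most $K$. The output is thus a polynomial in $\mathbb Q[T_1,\dots,T_c]$ of degree at most $K^2$.

At a point of the grid $\{0,\dots,K^2\}^c$, equation (4.1) replaces each $Q_t$ by $t$ Rows, $t$ Columns and a known scalar. Lemma 4.1 then gives the output at that point. As $c$ is fixed, we can interpolate in polynomial time, and evaluate exactly in the fixed number field $\mathbb Q(\theta_1,\dots,\theta_c)$. □

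### 4.2 Gaps

Put $z_0=z_{N+1}=0$, and call the $N+1$ differences $z_{i-1}-z_i$ the *gaps*. Arrange them in a cycle, so that the last gap $u=z_N$ is followed by the first gap $v=-z_1$. We call $(u,v)$ the *active pair*.

We describe $F$ by a polynomial expression in the gaps, treated as independent symbols. This expression is not unique, but the rules below are valid for any choice of it. For $N\ge1$ we have $Du=1$ and $Dv=-1$, and $D$ annihilates the other gaps. The instructions therefore act as follows.

- Open *splits* $u$. It substitutes $u\mapsto u+w$, where $w$ is a new gap between $u$ and $v$. The active pair becomes $(w,v)$.
- Row multiplies by $u$.
- Column applies $\partial_u-\partial_v$.
- Close *deletes* $v$. It substitutes $v\mapsto0$ and removes $v$ from the cycle.
- $Q_t$ multiplies $u^b(u+v)^aG$ by $(t+1)\cdots(t+b)/b!$, whenever $G$ involves only the other gaps.

Let $H_\mu$ denote the substitution
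$$u\mapsto\mu u,\qquad v\mapsto v+(1-\mu)u.$$
It fixes $u+v$, and so multiplies $u^b(u+v)^aG$ by $\mu^b$. In particular, $Q_{-1}=H_0$.

**Lemma 4.3.** *The sequence Open, $Q_{-1}$, Close moves the active pair one step around the cycle. It leaves the expression and the cyclic order of the gaps unchanged.*

*Proof.* The three steps are $u\mapsto u+w$, then $(w,v)\mapsto(0,v+w)$, then $v\mapsto0$. Together they send $u$ to $u$ and $v$ to $w$. Renaming $w$ as $v$ restores the expression and the cycle. The active pair now consists of $v$ and its successor. □

Hence each rule can be applied at any pair of adjacent gaps, at a cost of $O(N)$ instructions. The next lemma, a variant of the familiar exchange of two registers by three linear operations, lets us reorder the gaps.

**Lemma 4.4.** *If the expression has total degree at most two in adjacent gaps $u$ and $v$, then these gaps can be made to exchange places in the cycle. This takes $O(N)$ instructions, and the $Q_t$ that are used have $t$ in a fixed set of five algebraic numbers.*

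*Proof.* Given $\mu$, let $t$ and $t'$ be the roots of $X^2+3(1-\mu)X+2(1-\mu)$. Then
$$(t+1)(t'+1)=\mu,\qquad(t+2)(t'+2)=4\mu.$$
For $b=0,1,2$, the operator $Q_tQ_{t'}$ therefore multiplies $u^b(u+v)^aG$ by $1,\mu,\mu^2$, respectively. So it agrees with $H_\mu$ on expressions of degree at most two in the pair. We use $\mu=1/2$ and $\mu=2$, which together with $Q_{-1}$ require five values of $t$.

Now perform the following steps. Each is a linear substitution among $u,v,w$, so the degree in these gaps stays at most two.

| Step | Image of the original $u$ | Image of the original $v$ |
|---|---|---|
| $H_{1/2}$ on $(u,v)$ | $u/2$ | $v+u/2$ |
| split $u$ | $(u+w)/2$ | $v+(u+w)/2$ |
| $H_2$ on $(w,v)$ | $u/2+w$ | $v+u/2$ |
| delete $v$ | $u/2+w$ | $u/2$ |
| $H_2$ on $(u,w)$ | $w$ | $u$ |

The two positions are now occupied by $u$ and $w$, in that order. The original $v$ has moved to the first, and the original $u$ to the second. □

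### 4.3 The reduction

**Theorem 4.1** (compare Liu and Meng, 2026, Theorem 1.1(i)). *Computing the permanent of a square complete block rectangular matrix is #P-hard under polynomial-time Turing reductions. Consequently, (C) holds if and only if $\mathrm{FP}=\#\mathrm P$.*

*Proof.* Let $M$ be an $n\times n$ $(0,1)$-matrix with column sums $d_1,\dots,d_n$. We may assume that no row or column is zero, since otherwise $\operatorname{perm}(M)=0$. We construct a program in three stages.

First, open $2n$ variables. Name the resulting gaps $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$, leaving one spare. Multiply by $\xi_1\cdots\xi_n$, and split each $\xi_i$ into gaps $\xi_{ij}$, one for each $j$ with $M_{ij}=1$. The expression is now
$$\prod_{i=1}^n\ \sum_{j:\,M_{ij}=1}\xi_{ij}=\sum_\tau\prod_{i=1}^n\xi_{i,\tau(i)},\tag{4.2}$$
where $\tau$ runs over all maps, injective or not, with $M_{i,\tau(i)}=1$ for every $i$.

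Second, reorder the cycle so that each $\eta_j$ is followed directly by the $d_j$ gaps $\xi_{ij}$ of column $j$. As (4.2) has degree at most one in each gap, Lemma 4.4 applies to every adjacent pair. There are $O(n^2)$ gaps, so $O(n^4)$ exchanges suffice.

Third, for each $j$, multiply by $\eta_j^{d_j-1}$. For each of the $d_j$ gaps $\xi_{ij}$ in turn, apply $\partial_{\eta_j}-\partial_{\xi_{ij}}$ and then delete $\xi_{ij}$. Finally, delete $\eta_j$. At the end only the spare gap remains, so $N=0$. The program has polynomial length, with $\sum_jd_j$ Rows and equally many Columns.

Consider the term of (4.2) indexed by $\tau$. For column $j$, the third stage applies the operator $\prod_{i:M_{ij}=1}(\partial_{\eta_j}-\partial_{\xi_{ij}})$, which is homogeneous of order $d_j$, to
$$\eta_j^{d_j-1}\prod_{i:\,\tau(i)=j}\xi_{ij},$$
and sets these variables to zero. Comparing degrees, the result vanishes unless exactly one $i$ has $\tau(i)=j$. In that case it equals $-(d_j-1)!$. Only bijections $\tau$ survive, and so the output is
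$$(-1)^n\prod_{j=1}^n(d_j-1)!\,\cdot\operatorname{perm}(M).$$
By Lemma 4.2, the oracle lets us compute this number, and hence $\operatorname{perm}(M)$, in polynomial time. Valiant's theorem now gives #P-hardness, so (C) implies $\mathrm{FP}=\#\mathrm P$. The converse holds because the permanent of a $(0,1)$-matrix, square or rectangular, is a function in #P. □

## 5 Discussion

The statistical conclusions of Christensen (2024) use (C) only for matching matrices, and are unaffected by Theorem 4.1. For them it is enough to replace the two inequalities in (2.1) by $|\beta|+|\gamma|\le m$, or simply to apply (3.1) to the counts $L_j$ and $R_j$. We have not located the step at which the original argument ceases to cover general block rectangular matrices, and we do not question its use for matching matrices.

The same paper raises the problem of interval censored data. Taking $x_j=j$ and $\mathcal B_i=(l_i,h_i]$ realises every matrix in the proof of Lemma 4.1, so exact permutation numbers for such data are #P-hard in general. They remain computable in polynomial time, by Proposition 3.1, when the intervals have a bounded number of distinct left endpoints. This covers ordered responses with a bounded number of categories and common cut points.
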